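\documentclass[envcountsect,envcountsame,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Skip}{\mathbf{Skip}}
\newcommand{\Stop}{\mathbf{Stop}}
\newcommand{\Chaos}{\mathbf{Chaos}}
\newcommand{\Miracle}{\mathbf{Miracle}}
\newcommand{\Do}{\mathbf{Do}}
\newcommand{\ic}{\sqcap}
\newcommand{\ec}{\mathbin{\Box}}
\newcommand{\sm}{\mathbin{;}}
\newcommand{\lp}{\circledast}
\newcommand{\upd}[1]{\langle #1\rangle}
\newcommand{\cond}[3]{#1 \lhd #2 \rhd #3}
\newcommand{\while}[2]{\mathbf{while}~#1~\mathbf{do}~#2}
\newcommand{\guard}{\mathbin{\&}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\exec}{\mathsf{exec}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}
\title{Completeness without Miracles for Sequential Reactive Programs with Productive Choices and Loops}
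\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness without Miracles}
\institute{}
\maketitle

\begin{abstract}
Calculational reasoning about reactive programs relies on Kleene algebra, whose zero is the miracle, a specification that no program implements. We show that refinement can be axiomatised without it. We consider sequential programs with state, communication, internal and external choice, and iteration, in which the branches of external choices and the bodies of while loops are productive. A finite list of schemata, with a uniqueness rule for one equation in one unknown, derives every refinement between such programs that holds in the stateful failures-divergences model. Over a finite state space, the derivations are computable and use no auxiliary variable. Over an infinite one, completeness is relative to facts about data. One further rule covers loops that are left by external choice. The method also yields a finite implicational axiomatisation of failures semantics for 1-free star expressions with deadlock over a finite alphabet. The central idea is to make a program linear by offering, beside each event, a fragment of the specification that plays the part of the miracle.
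\end{abstract}

\section{Introduction}

The algebraic approach to programming~\cite{Laws,UTP} aims to establish refinements by transforming program text with a small stock of laws. For loop-free CSP processes, complete sets of laws have long been known~\cite{DeNicola}. Reactive programs, however, spend most of their time in loops, and here the classical completeness theorems use an infinitary rule~\cite{Occam}.

Foster, Ye, Cavalcanti, and Woodcock~\cite{FYCW} give a finitary method for such programs. They calculate a contract for each program in the stateful failures-divergences model, show that contracts form a weak Kleene algebra, and treat loops by induction and by uniqueness of fixed points for \emph{productive} bodies, which communicate before they terminate. Their laws are proved sound. Whether laws of this kind prove every true refinement is not addressed. Moreover, their calculations leave the programming language. The zero of the algebra is $\Miracle$, and a while loop is decomposed using tests, which are miraculous wherever they fail.

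There is a real obstacle to staying within the language. The usual completeness argument determinises two programs and shows that both solve the same system of equations. Miracles make this system linear, so that its unknowns can be eliminated one at a time. A fresh variable, used as a program counter, turns it into a single loop. Without either device, elimination produces loops with several exits, which structured programs cannot in general express. The same obstacle lies behind Milner's question on star expressions modulo bisimilarity~\cite{Milner}, which remained open from 1984 until the work of Grabmayer and Fokkink~\cite{GF,Grabmayer}.

In this paper we overcome it for failures-divergences refinement. Our language is sequential. Branches of external choices and bodies of while loops must be productive, and each communication involves either finitely many events or no more events than there are states. We prove three results.
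\begin{enumerate}
\item A finite list of miracle-free schemata is complete for while programs over every state space (Theorem~\ref{thm:main}). If the state space is finite, derivations are computable and need no additional state. If it is infinite, they may use arbitrary relations on states and the true side conditions about them.
\item Three equations and one rule extend completeness to loops that the environment leaves by an external choice (also Theorem~\ref{thm:main}).
\item Over a finite alphabet, failures semantics of 1-free star expressions with deadlock has a finite implicational axiomatisation in their own signature (Theorem~\ref{thm:star}).
\end{enumerate}
All three rest on one observation. Miracles give linearity through the urgent event $a \ec \Miracle$, which can perform $a$ but contributes no refusal. When the goal is to refine $Q$, it is enough to contribute no refusal \emph{beyond those of $Q$}, and so a refinement of $Q$ can replace $\Miracle$. The difficulty is that this replacement may terminate and fall through into its context. We prevent this using the loops of $Q$ itself.

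We begin in \S\ref{sec:prelim} with programs and their observations. \S\ref{sec:laws} gives the laws and the main theorem, and \S\ref{sec:linear} solves linear systems without a zero. \S\ref{sec:finite} treats finite state spaces. \S\ref{sec:exit} adds loops left by external choice, and star expressions. \S\ref{sec:infinite} treats infinite state spaces, and \S\ref{sec:concl} discusses related work.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Programs.} Fix a non-empty state space $S$ and a set $\mathit{Event}$. An \emph{update} is a total relation $R \subseteq S\times S$. A \emph{communication} is a relation $\Delta \subseteq S \times \mathit{Event} \times S$ that is finite or has cardinality at most $|S|$. We write $\Delta(s)$ for $\{(a,t) \mid (s,a,t)\in\Delta\}$, and call the set of first components of such a set of pairs its \emph{offer}. Relational composition is written from left to right, as in $R\cdot R'$, $R\cdot\Delta$, and $\Delta\cdot R$.

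\begin{definition}
Programs are generated as follows, where $b \subseteq S$:
\begin{align*}
P,Q ~::=~~ & \upd{R} \mid \Do(\Delta) \mid \Chaos \mid P \sm Q \mid P \ic Q \mid \cond{P}{b}{Q} \mid P^\star \\
 & \mid~ p \ec q \mid \while{b}{p} \mid p \lp q .
\end{align*}
Here $p$ and $q$ must be \emph{productive}. The productive programs are $\Do(\Delta)$, $\Chaos$, $p \ec q$, $p \lp q$, sequential compositions with a productive operand, and internal choices and conditionals with two productive operands. A \emph{while program} is a program without $\lp$.
\end{definition}
The update $\upd{R}$ is a possibly nondeterministic assignment. In state $s$, $\Do(\Delta)$ waits for an event $a$ in the offer of $\Delta(s)$ and ends in some $t$ with $(a,t)\in\Delta(s)$. The binary star $p \lp q$ is the solution of $X = p\sm X \ec q$. Sequential composition binds tighter than $\ec$, which binds tighter than $\ic$. We call $P^\star$, $\while{b}{P}$, and $P \lp q$ \emph{loops} with \emph{body} $P$. The body of $P^\star$ need not be productive.

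We put $\Skip = \upd{\mathit{id}}$, $\Stop = \Do(\emptyset)$, $b \guard p = \cond{p}{b}{\Stop}$, and $p^\omega = \while{S}{p}$. For $t \in S$, $\upd{t}$ is the constant assignment. An event $a$ also denotes the program $\Do(\{(s,a,s)\mid s\in S\})$. Inputs and outputs are communications, so the unbounded buffer of natural numbers verified in~\cite{FYCW} is a while program.

\medskip\noindent\textbf{Configurations.} We present the semantics through derivatives, in the manner of~\cite{Antimirov}. For an occurrence $o$ of $\Do$ in $P$, the \emph{remainder} $P_o$ is what is left to run after $o$. Thus $\Do(\Delta)_o = \Skip$. If $o$ lies in the operand $B$ of $C$, then $C_o = B_o \sm K$ when $C = B\sm K$, $C_o = B_o \sm C$ when $C$ is a loop with body $B$, and $C_o = B_o$ otherwise. Up to the monoid laws, there are therefore subterms $K_1,\dots,K_m$ of $P$ such that
\begin{equation}\label{eq:rem}
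P_o = K_1\sm\cdots\sm K_m, \qquad P_{o'} = (K_i)_{o'}\sm K_{i+1}\sm\cdots\sm K_m \quad\text{for $o'$ in $K_i$}.
\end{equation}
Each $K_i$ either lies to the right of $o$ or is a loop whose body contains $o$.

A \emph{configuration} of $P$ is a pair $(o,t)$ with $t\in S$, where $o$ is an occurrence or the initial marker $\iota$, for which $P_\iota = P$. A \emph{head} is the divergence symbol $\bot$, a \emph{final} state $t \in S$, or a \emph{menu}, which is a set of pairs of an event and a configuration.

\begin{definition}[Heads]
\begin{align*}
\hd(\upd{R},s) &= R(s) \qquad\qquad \hd(\Chaos,s) = \{\bot\}\\
\hd(\Do(\Delta),s) &= \{\{(a,(o,t)) \mid (a,t)\in\Delta(s)\}\} \quad\text{at occurrence $o$}\\
\hd(P\ic Q,s) &= \hd(P,s)\cup\hd(Q,s)\\
\hd(\cond{P}{b}{Q},s) &= \hd(P,s) \text{ if $s\in b$, and } \hd(Q,s) \text{ otherwise}\\
\hd(P\sm Q,s) &= (\hd(P,s)\setminus S)\cup \textstyle\bigcup_{t\in\hd(P,s)\cap S}\hd(Q,t)\\
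\hd(p\ec q,s) = \hd(p\lp q,s) &= \{h\cup h' \mid h\in\hd(p,s),\ h'\in\hd(q,s)\}\\
\hd(\while{b}{p},s) &= \hd(\cond{p}{b}{\Skip},s)
\end{align*}
A union with $\bot$ is $\bot$. Finally, $\hd(P^\star,s)$ is the least set that contains $s$ and includes $\hd(P,t)$ for each of its final heads $t$.
\end{definition}
These sets are non-empty, and a productive program has no final head. The heads of a configuration $\gamma=(o,t)$ are those in $\hd(P_o,t)$, with occurrences in the $K_i$ read as occurrences in $P$. There is a transition $\gamma \xrightarrow{a} \gamma'$ when $(a,\gamma')$ belongs to a menu of $\gamma$.

\medskip\noindent\textbf{Observations.} Suppose that a path labelled $w$ leads from $\gamma$ to a configuration with head $h$. If $h$ is final, $\gamma$ has the \emph{termination} $(w,h)$. If $h$ is a menu, $\gamma$ has the \emph{failure} $(w,F)$ for each set $F$ of events disjoint from the offer of $h$. If $h=\bot$, then $\gamma$ has the \emph{divergence} $w$, and with it every termination, failure, and divergence whose trace has $w$ as a prefix. We write $Q \sqsubseteq P$ if, for all $s$, every observation of $(\iota,s)$ in $P$ is one of $(\iota,s)$ in $Q$.

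This is the stateful failures-divergences model of~\cite{FYCW}. Divergences violate the precondition of a contract, failures form its pericondition, and terminations form its postcondition. The clauses above reproduce the composition laws for contracts. For $\mathbf{while}$ and $\lp$ they give a solution of the unfolding equation, which has only one solution because the body is productive.

The heads and observations of a set $\cX$ of configurations are those of its members, and $\cX/w$ is the set reached from $\cX$ by paths labelled $w$. We write $\cY\sqsubseteq\cX$ if all observations of $\cX$ are observations of $\cY$.

\begin{lemma}\label{lem:cover}
Let $\cY\sqsubseteq\cX$, and suppose that $\bot$ is not a head of $\cY$. Then $\bot$ is not a head of $\cX$, every final head of $\cX$ is a head of $\cY$, and the offer of every menu of $\cX$ includes the offer of some menu of $\cY$. If $\cX/a\neq\emptyset$, then $\cY/a\neq\emptyset$ and $\cY/a\sqsubseteq\cX/a$.
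\end{lemma}
\begin{proof}
For the heads, compare the observations with empty trace, taking $F$ to be the complement of the offer. For the last claim, compare those whose trace starts with $a$, noting that every configuration has an observation. \qed
\end{proof}

\section{Laws of Reactive Programs}
\label{sec:laws}

In this section we define the calculus and prove it sound. As in Kleene algebra, $P\le Q$ abbreviates $P\ic Q = Q$, and so expresses $Q\sqsubseteq P$. In the laws, $p,q,r$ are productive and $f,g$ are functions on $S$.

\begin{definition}
The calculus $\mathsf{L}$ consists of equational logic and the following.
\begin{description}
\item[\rm(K)] $\ic$ is associative, commutative, and idempotent; $\sm$ is associative, has unit $\Skip$, and distributes over $\ic$ on both sides; $P^\star = \Skip\ic P\sm P^\star$; and $P\sm X\ic Q\le X$ implies $P^\star\sm Q\le X$.
\item[\rm(D1)] $\upd{R}\sm\upd{R'}=\upd{R\cdot R'}$, \ $\upd{R}\ic\upd{R'}=\upd{R\cup R'}$, \ and \ $\upd{R}^\star=\upd{R^*}$.
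\item[\rm(D2)] $\upd{R}\sm(\cond{P}{b}{Q})$ equals $\upd{R}\sm P$ if the range of $R$ is included in $b$, and $\upd{R}\sm Q$ if it is disjoint from $b$.
\item[\rm(D3)] If the ranges of $f$ and $g$ cover $S$, then $\upd{f}\sm P=\upd{f}\sm Q$ and $\upd{g}\sm P=\upd{g}\sm Q$ imply $P=Q$.
\item[\rm(C1)] $P\le\Chaos$, \ $\upd{R}\sm\Chaos=\Chaos\sm P=\Chaos$, \ and \ $\Stop\sm P=\Stop$.
\item[\rm(C2)] $\ec$ is associative, commutative, and idempotent, has unit $\Stop$ and zero $\Chaos$, and distributes over $\ic$; and $(p\ec q)\sm P=p\sm P\ec q\sm P$.
\item[\rm(C3)] $\upd{R}\sm(p\ec\upd{f}\sm q)=\upd{R}\sm p\ec\upd{g}\sm q$, if $R\cdot f=g$.
\item[\rm(E1)] $\upd{R}\sm\Do(\Delta)=\Do(R\cdot\Delta)$, if for each $s$ all $\Delta(t)$ with $t\in R(s)$ have the same offer.
\item[\rm(E2)] $\Do(\Delta)\sm\upd{R}=\Do(\Delta\cdot R)$.
\item[\rm(E3)] $\Do(\Delta)\ec\Do(\Delta')=\Do(\Delta\cup\Delta')$.
\item[\rm(E4)] $\Do(\Delta)\sm P\ec\Do(\Delta')\sm Q=\Do(\Delta)\sm P\ic\Do(\Delta')\sm Q$, if $\Delta$ and $\Delta'$ have the same offer in each state.
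\item[\rm(E5)] $p\ec\Do(\Delta')\sm P\le p\ic\upd{R}\sm(\Do(\Delta)\sm P\ec q)$, if $\Delta'\subseteq R\cdot\Delta$.
\item[\rm(W)] $\while{b}{p}=\cond{(p\sm\while{b}{p})}{b}{\Skip}$.
\item[\rm(U)] Let $F(X)=p\sm(\cond{X}{b}{K})\ic P$. Then $X=F(X)$ and $Y=F(Y)$ imply $X=Y$.
\end{description}
The calculus $\mathsf{L}^{\lp}$ has in addition the following.
\begin{description}
\item[\rm(B)] $p\lp q=p\sm(p\lp q)\ec q$, \ $(p\lp q)\sm P=p\lp(q\sm P)$, \ and \ $p\lp(q\ic r)=(p\lp q)\ic(p\lp r)$.
\item[\rm(Exit)] $X\le Y\ic U\sm(p\lp q)$ and $X\le Y\ic U\sm(p\lp a^\omega)$ imply
\[ X\le Y\ic U\sm\bigl(p\lp(q\ec b\guard(a\sm P))\bigr). \]
\end{description}
\end{definition}
Group (K) is weak Kleene algebra without its zero and with only one induction rule. Law (C3) implies that deterministic assignments distribute over $\ec$. Law (E5) is a form of the convexity law of CSP. Rule (U) is an instance of the uniqueness of guarded fixed points~\cite{UTP}. Rule (Exit) is a case analysis on whether the environment offers $a$. If $S$ and $\mathit{Event}$ are finite, the schemata amount to finitely many equations and implications.

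\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $S$ be any non-empty state space.
\begin{enumerate}
\item For while programs, $Q\sqsubseteq P$ if and only if $\mathsf{L}$ derives $P\le Q$.
\item For all programs, $Q\sqsubseteq P$ if and only if $\mathsf{L}^{\lp}$ derives $P\le Q$.
\end{enumerate}
Derivations are finite, contain only programs over $S$, and may use any instance of a schema whose side condition is true. If $S$ is finite, a derivation of a valid refinement can be computed from $P$ and $Q$.
\end{theorem}
\begin{proof}[of soundness]
The equations, (D3), and star induction follow directly from the description of observations. In particular, $p\ec q$ has the initial failures common to $p$ and $q$, and all other observations of either. For (U), the observations of $F(X)$ with a trace of length $n$ depend only on observations of $X$ with shorter traces, so two fixed points agree by induction on $n$.

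For (Exit), call the three programs that start with $U$, in order, $Z_1$, $Z_2$, and $Z$. It suffices to show that an observation of both $Z_1$ and $Z_2$ is one of $Z$. The new branch adds at most $a$ to the offers at the top of the loop. Hence an observation of $Z_1$ is one of $Z$ unless it is a failure $(w,F)$ with $a\in F$. Such a failure of $Z_2$ cannot come from a menu at the top of the loop or in $a^\omega$, since these offer $a$. It comes from a menu inside $U$, a menu inside $p$ after its first event, or a divergence of $U$ or $p$. In each case $Z$ has it too. \qed
\end{proof}

Completeness occupies \S\ref{sec:linear}--\S\ref{sec:infinite}. From now on, $=$ and $\le$ between programs mean derivability. For non-empty $A\subseteq S$, let $\rho_A : S\to A$ be a function that fixes $A$ pointwise. We say that $P\le Q$ holds \emph{on $A$} if $\upd{\rho_A}\sm P\le\upd{\rho_A}\sm Q$, and similarly for equations. Everything holds on the empty set.

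\begin{lemma}[Reasoning by Cases]\label{lem:cases}
\begin{enumerate}
\item If $P\le Q$ on $A$, and $R$ or $\Delta$ leads from $A'$ into $A$, then $\upd{R}\sm P\le\upd{R}\sm Q$ or $\Do(\Delta)\sm P\le\Do(\Delta)\sm Q$, respectively, on $A'$.
\item Inequalities on $A$ are preserved by $\ic$, $\ec$, and composition on the right.
\item An inequality that holds on $A$ and on $A'$ holds on $A\cup A'$.
\item $\upd{R}\le\upd{R'}$ on $A$ if $R(s)\subseteq R'(s)$ for $s\in A$. Laws \textup{(D2)}, \textup{(C3)}, and \textup{(E1)--(E5)} hold on $A$ if their side conditions hold for initial states in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, the relations $\rho_{A'}\cdot R$ and $\rho_{A'}\cdot\Delta$ are unchanged by appending $\rho_A$; use (D1), (E1), and (E2). For 2 and 4, move $\upd{\rho_A}$ inwards by (K), (C3), (D1), and (E1). For 3, put $\rho=\rho_{A\cup A'}$, prefix both sides by $\upd{\rho}$, and apply (D3) and 1 with functions whose ranges are $\rho^{-1}(A)$ and $\rho^{-1}(A')$. \qed
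\end{proof}
We use this lemma without further mention, and refer to its third part by the words ``by cases''.

\section{Linear Systems without a Zero}
\label{sec:linear}

Here we show that (U) suffices for systems with any number of unknowns, provided that they are linear. Fix a condition $b$ and a program $K$, and define
\[
\widetilde X=\cond{X}{b}{K},\qquad \bar c=\cond{c}{b}{\Skip},\qquad c\bullet X=c\sm\widetilde X,\qquad c^{\oplus}=c\sm\bar c^{\,\star}.
\]
Thus a \emph{coefficient} $c$ passes control to $X$ if it ends in $b$, and otherwise escapes to $K$. By cases, $\bullet$ distributes over $\ic$ in both arguments, and $\widetilde{c\bullet X}=\bar c\sm\widetilde X$. Hence $c\bullet(d\bullet X)=(c\sm\bar d)\bullet X$.

\begin{lemma}\label{lem:one}
Let $c$ be productive.
\begin{enumerate}
\item If $c\bullet Y\le Y$, then $c^\oplus\bullet Y\le Y$.
\item If $X\le c\bullet X\ic N$, then $X\le N\ic c^\oplus\bullet N$.
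\end{enumerate}
\end{lemma}
\begin{proof}
For 1, we have $\bar c\sm\widetilde Y\le\widetilde Y$. Star induction gives $\bar c^{\,\star}\sm\widetilde Y\le\widetilde Y$, and so $c^\oplus\bullet Y\le c\bullet Y\le Y$.

For 2, let $V_N=N\ic c^\oplus\bullet N$. By cases and unfolding, $\widetilde{V_N}\le\bar c^{\,\star}\sm\widetilde N$. Therefore $c\bullet V_N\le V_N$, so $\bar c\sm\widetilde{V_N}\ic\widetilde N\le\widetilde{V_N}$, and star induction yields $\widetilde{V_N}=\bar c^{\,\star}\sm\widetilde N$. It follows that $V_N=c\bullet V_N\ic N$, for every $N$. In particular $V=V_{X\ic N}$ satisfies $V=c\bullet V\ic X\ic N$. Since $X\le V$, the hypothesis gives $X\le c\bullet V\ic N$, so $V=c\bullet V\ic N$. By (U), $X\le V=V_N$. \qed
\end{proof}

\begin{theorem}[Linear Comparison]\label{thm:linear}
Let $i,j$ range over a finite set, and let productive programs $c_{ij}$ be given for some pairs $(i,j)$. Suppose that
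\[
X_i\le Y_i\ic\textstyle\bigsqcap_j c_{ij}\bullet X_j \qquad\text{and}\qquad c_{ij}\bullet Y_j\le Y_i ,
\]
where terms with no coefficient are omitted. Then $X_i\le Y_i$ for all $i$.
\end{theorem}
\begin{proof}
Following Salomaa~\cite{Salomaa}, we remove one unknown $X_m$ at a time from all right-hand sides. If $c=c_{mm}$ is present, Lemma~\ref{lem:one} gives
\[
X_m\le Y_m\ic\textstyle\bigsqcap_{j\neq m}d_j\bullet X_j,\qquad\text{where } d_j=c_{mj}\ic c^\oplus\sm\overline{c_{mj}},
\]
and $d_j\bullet Y_j\le Y_m$. Otherwise the same holds with $d_j=c_{mj}$. In each other inequality,
\[
c_{im}\bullet X_m\le Y_i\ic\textstyle\bigsqcap_{j\ne m}(c_{im}\sm\overline{d_j})\bullet X_j .
\]
The new coefficients are productive, and $(c_{im}\sm\overline{d_j})\bullet Y_j\le c_{im}\bullet Y_m\le Y_i$. We merge coefficients of the same unknown by $\ic$ and continue until none remains. \qed
\end{proof}

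\begin{corollary}[Escape]\label{cor:escape}
If $W=\while{b}{p}$, then $W\sm\widetilde X=W\sm K$ for all $X$.
\end{corollary}
\begin{proof}
Let $V$ be $\widetilde X$ or $K$. By (W) and cases, $W\sm V=\cond{(p\sm W\sm V)}{b}{K}$, so $p\sm W\sm V$ solves $Y=p\bullet Y$. By Theorem~\ref{thm:linear} with one unknown, each of these two solutions is below the other. \qed
\end{proof}
So a program that ends with $W$ never reaches the unknown. It shares this property with $\Miracle$.

\section{Finite State Spaces and Local Miracles}
\label{sec:finite}

In this section and the next, $S$ is finite, so that menus and sets of heads are finite. We represent the configurations and heads of a program $P$ by terms:
\[
[o,t]=\upd{t}\sm P_o,\qquad [\bot]=\Chaos,\qquad [t]=\upd{t},\qquad [M]=\textstyle\bigbox_{(a,\gamma)\in M}\,a\sm[\gamma].
\]
The empty menu is represented by $\Stop$. Each of these terms absorbs a preceding constant assignment, by (D1), (C1), (C3), (E1), and (E2).

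\begin{lemma}[Expansion]\label{lem:exp}
$\upd{s}\sm P=\bigsqcap_{h\in\hd(P,s)}[h]$. Consequently $[\gamma]$ is the internal choice of the terms $[h]$ for the heads $h$ of $\gamma$.
\end{lemma}
\begin{proof}
We use induction on $P$. The atoms follow from (D1), (E1)--(E3), and (C1). Internal choice and conditionals follow from (K) and (D2), and external choice from (C3) and (C2). For $P\sm Q$, expand $P$, move $Q$ into the non-final heads by (C1) and (C2), and expand $\upd{t}\sm Q$ for each final head $t$. For $\mathbf{while}$ and $\lp$, unfold once and argue in the same way. The body has no final head, so no expansion of the loop itself is needed.

For $B^\star$, let $E_s$ be the claimed expansion, and let $E$ be a nested conditional with $\upd{s}\sm E=E_s$ for all $s$. If $t$ is a final head in $\hd(B,s')$, then $\upd{t}\sm B^\star\le\upd{s'}\sm B^\star$. Repeating this and unfolding once more shows $E_s\le\upd{s}\sm B^\star$, so $E\le B^\star$ by cases. Now expand $B$ in $\upd{s}\sm B\sm E$. A final head $t$ contributes $E_t\le E_s$. Any other head $h$ contributes $[h]\sm E\le[h]\sm B^\star\le E_s$, with $[h]$ computed in $B$. Hence $B\sm E\ic\Skip\le E$, and $B^\star\le E$ by star induction.

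The last claim follows by applying the first to $P_o$ and using~\eqref{eq:rem}. \qed
\end{proof}

We identify a non-empty finite set $\cX$ of configurations, possibly of different programs, with the term $\bigsqcap_{\gamma\in\cX}[\gamma]$.

\begin{lemma}[One Step]\label{lem:step}
Let $z$ be productive.
\begin{enumerate}
\item If $z\le\cY$ and $\cY/a\neq\emptyset$, then $a\sm(\cY/a)\ec z\le\cY$.
\item If $\cY\sqsubseteq\cX$, then $\cX\le\cY\ic\bigsqcap_a\bigl(a\sm(\cX/a)\ec z\bigr)$, where $a$ ranges over the events with $\cX/a\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the instance $p\ec a\sm P\le p\ic(a\sm P\ec q)$ of (E5). For 1, each $\gamma\in\cY/a$ has $(a,\gamma)$ in some menu $M$ of $\cY$. Thus $z\ec a\sm[\gamma]\le z\ic[M]\le\cY$. Take the internal choice over $\gamma$.

For 2, call the right-hand side $V$. If $\bot$ is a head of $\cY$, then $V=\Chaos$. Otherwise Lemma~\ref{lem:cover} applies, and it suffices to bound each menu $M$ of $\cX$. Choose a menu $N$ of $\cY$ whose offer is included in that of $M$. Then $[N]\le V$, and $a\sm[\gamma]\ec z\le V$ for all $(a,\gamma)\in M$. Adding the branches of $M$ one at a time by (E5) gives $[N]\ec[M]\le V$. Each branch $a\sm[\gamma']$ of $[N]$ has a partner $a\sm[\gamma]$ in $[M]$, and $a\sm[\gamma]\le a\sm[\gamma]\ec a\sm[\gamma']$ by (E4). Hence $[M]\le[N]\ec[M]\le V$. \qed
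\end{proof}

The next result is the main step. We call the programs $z_k\sm W$ in it \emph{local miracles}. They must all escape through the same loop to the same continuation.

\begin{theorem}[Linearisation]\label{thm:lin}
Let $(\cX_k,\cY_k)$ be a finite family with $\cY_k\sqsubseteq\cX_k$. Let $W=\while{b}{p}$ with $b\neq\emptyset$, and let $K$ be a program. Suppose that, for each $k$ such that $\bot$ is not a head of $\cY_k$:
\begin{enumerate}
\item $z_k\sm W\sm K\le\cY_k$ for some productive $z_k$;
\item whenever $\cX_k/a\neq\emptyset$, either $\cX_k/a\le\cY_k/a$, or the pair $(\cX_k/a,\cY_k/a)$ belongs to the family.
\end{enumerate}
Then $\cX_k\le\cY_k$ for all $k$.
\end{theorem}
\begin{proof}
If $\bot$ is a head of $\cY_k$, then $\cX_k\le\Chaos=\cY_k$. For the other $k$, fix $t_0\in b$ and put $c_{k,a}=a\sm\upd{t_0}\ec z_k\sm W$. By (C2), (D2), and Corollary~\ref{cor:escape}, any set $\cX$ of configurations satisfies
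\[
c_{k,a}\bullet\cX=a\sm\cX\ec z_k\sm W\sm K .
\]
Lemma~\ref{lem:step}, with $z=z_k\sm W\sm K$, now reads
\[
\cX_k\le\cY_k\ic\textstyle\bigsqcap_a c_{k,a}\bullet(\cX_k/a)\qquad\text{and}\qquad c_{k,a}\bullet(\cY_k/a)\le\cY_k .
\]
The terms with $\cX_k/a\le\cY_k/a$ are absorbed by $\cY_k$. Theorem~\ref{thm:linear} applies to the rest. \qed
\end{proof}

\begin{example}
Let $S=\{0,1\}$, $b=\{1\}$, $B=a\ec e\sm\upd{0}$, and $W=\while{b}{B}$. Let $W'=\while{b}{(a\sm B\ec e\sm\upd{0})}$ be an unrolled version of $W$. To compare $X=\upd{1}\sm W'$ with $Y=\upd{1}\sm W$, put $X'=\upd{1}\sm B\sm W'$, $K=\Skip$, and $c=a\sm\upd{1}\ec\upd{1}\sm B\sm W$. The second branch of $c$ runs the whole specification, and the final value $0$ records that it has done so. We obtain the linear system $X\le Y\ic c\bullet X'$ and $X'\le Y\ic c\bullet X$, with $c\bullet Y\le Y$. \qed
\end{example}

It remains to find local miracles for an arbitrary specification. In general $Q$ can end in every state, so no value is free to signal an escape. We therefore work with one strongly connected component at a time.

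\begin{proof}[of completeness for finite $S$]
Let $Q\sqsubseteq P$. By cases, it suffices to derive $\upd{s}\sm P\le\upd{s}\sm Q$ for each $s$. Build a finite graph whose nodes are pairs $j=(\cP_j,\cQ_j)$ of sets of configurations of $P$ and $Q$, starting from the pair of initial configurations at $s$. If $\bot$ is not a head of $\cQ_j$ and $\cP_j/a\neq\emptyset$, there is an edge labelled $a$ to $(\cP_j/a,\cQ_j/a)$. By Lemma~\ref{lem:cover}, $\cQ_j\sqsubseteq\cP_j$ at every node.

We derive $\cP_j\le\cQ_j$ for the nodes of a strongly connected component $C$, assuming it for the targets of all edges that leave $C$. Suppose first that $C=\{j\}$ has no internal edge. If no edge leaves $j$, then $\cQ_j=\Chaos$ or the second part of Lemma~\ref{lem:step} suffices. Otherwise $\cQ_j$ has a menu $N$, and we use both parts with $z=[N]$.

Now suppose that $C$ has an internal edge. Let $T=\bigcup_{j\in C}\cQ_j$. Choose $\gamma_0\in T$ such that every member of $T$ that reaches $\gamma_0$ is reachable from $\gamma_0$. Let $L$ be the strongly connected component of $\gamma_0$ among the configurations of $Q$. We claim:
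\begin{itemize}
\item[$(*)$] Every word that labels a path from $j$ inside $C$ also labels a path inside $L$ from a member of $\cQ_j$.
\end{itemize}
Indeed, extend the path within $C$ to a node whose second component contains $\gamma_0$. By construction, the extended word labels a path from a member of $\cQ_j$ to $\gamma_0$. All configurations on it lie in $T$ and reach $\gamma_0$, so they lie in $L$.

In particular $L$ contains a cycle. Call a loop \emph{outermost} if it is not inside the body of another. If $o$ lies in the body $B$ of an outermost loop $\ell$, then $Q_o=B_o\sm\ell\sm K$, where $K$ consists of subterms to the right of $\ell$ and does not depend on $o$. A transition from $o$ thus either stays in $B$ or moves to the right of $B$. A transition from an occurrence in no loop body moves to the right. Hence all occurrences in $L$ lie in the body $B$ of a single outermost loop $\ell$, and each transition inside $L$ comes from a menu of $B_o$ or of $\ell$. Since $L$ is reachable from the initial configuration, $B$ has been entered. So some $\hd(B,t_0)$ contains a menu $M_0$, with $t_0\in b$ if $\ell$ is a while loop with condition $b$.

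\emph{Case $\ell=\while{b}{B}$.} By $(*)$, each $\cQ_j$ with $j\in C$ has a member with a transition inside $L$. The menu $M$ that contains this transition mentions only occurrences in $B$. By (C2), $[M]=z_j\sm\ell\sm K$ for a productive $z_j$, and $[M]\le\cQ_j$. Apply Theorem~\ref{thm:lin} to the nodes of $C$, with $W=\ell$.

\emph{Case $\ell=B^\star$.} As before, $z_j\sm B^\star\sm K\le\cQ_j$. It suffices to find a while loop $W\le B^\star$ with a non-empty condition. Let $m=[M_0]$, computed in $B$, so that $m\le\upd{t_0}\sm B$, and put $W=\while{\{t_0\}}{m}$. Use the notation of \S\ref{sec:linear} with condition $\{t_0\}$ and continuation $\Skip$. For $X=m\sm W$ and $Y=m\sm B^\star$ we have $W=\widetilde X$ and, by cases, $\widetilde Y\le B^\star$. Thus $X=m\bullet X$ and $m\bullet Y\le Y$. Theorem~\ref{thm:linear} gives $X\le Y$, and so $W\le\widetilde Y\le B^\star$.

This proves the first part of Theorem~\ref{thm:main} for finite $S$. The remaining case, $\ell=p\lp q$, is Lemma~\ref{lem:exit} below. Every construction involved is effective. \qed
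\end{proof}

\section{Loops Left by External Choice}
\label{sec:exit}

The loop $p\lp q$ has no condition that could signal an escape, and when $S$ has one element there is no state to use instead. In this section we close off the exit of the loop in several ways, none of which terminates, and combine the results by (Exit).

\begin{lemma}\label{lem:exit}
In the setting of the preceding proof, let $\ell=p\lp q$. Then $\mathsf{L}^{\lp}$ derives $\cP_i\le\cQ_i$ for every $i\in C$.
\end{lemma}
\begin{proof}
Let $U=\bigsqcap\{\upd{t}\sm p_o\mid(o,t)\in\cQ_i\cap L\}$, so that $U\sm\ell\sm K\le\cQ_i$. We first show that
\begin{equation}\label{eq:closed}
\cP_i\le\cQ_i\ic U\sm(p\lp x)\qquad\text{when $x$ is $\Stop$ or any $a^\omega$.}
\end{equation}
We have $x\sm\Stop=x$, by (C1) or Corollary~\ref{cor:escape}. So by (B) the last term equals $Z=U\sm(p\lp x)\sm\Stop$. Let $\cZ$ consist of one initial configuration of $Z$. Since $U$ begins with constant assignments, $\cZ=Z$. Each transition inside $L$ comes from a menu of some $p_o$, or from the part of a menu of $\ell$ contributed by $p$, and so it can be copied in $Z$. By $(*)$, $\cZ/w\neq\emptyset$ whenever $w$ labels a path inside $C$ from $i$ to a node $j$.

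Consider the finite family of all these pairs $(\cP_j,\cQ_j\cup\cZ/w)$. It satisfies the second hypothesis of Theorem~\ref{thm:lin}, by the assumption on edges that leave $C$. For the first, take $z=[\gamma]$ for any $\gamma\in\cZ/w$. This term ends with $\Stop$, so it is productive and $z\sm W\sm K=z$ for every $W$. This proves~\eqref{eq:closed}.

The program $q\sm K$ is productive. By Lemma~\ref{lem:exp}, for each $t\in S$ there is an external choice $m_t\le\upd{t}\sm q\sm K$ of branches $a\sm P'$; we take $m_t=\Stop$ if the only head is $\bot$. Let $q'$ be the external choice of all $\{t\}\guard(a\sm P')$, for $t\in S$ and $a\sm P'$ a branch of $m_t$. By cases, $q'\le q\sm K$. Start from~\eqref{eq:closed} with $x=\Stop$, and apply (Exit) once for each branch of $q'$, taking the second premise from~\eqref{eq:closed}. We obtain $\cP_i\le\cQ_i\ic U\sm(p\lp q')$. By (B), $U\sm(p\lp q')\le U\sm\ell\sm K\le\cQ_i$. \qed
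\end{proof}

The argument can also be carried out without internal choice. The \emph{1-free star expressions}~\cite{GF} are the programs over a one-element state space built from events, $\Stop$, $\ec$, $\sm$, and $\lp$. As usual we write $0$, $+$, and juxtaposition for $\Stop$, $\ec$, and $\sm$. These programs never diverge, so refinement is inclusion of failures and of terminating traces.

\begin{definition}
The calculus $\mathsf{F}$ makes $\le$ a partial order for which all operators are monotonic. Its equations state that $+$ is associative, commutative, and idempotent with unit $0$, that $(xy)z=x(yz)$, $(x+y)z=xz+yz$, and $0x=0$, and that $x\lp y=x(x\lp y)+y$ and $(x\lp y)z=x\lp(yz)$. It also has:
\begin{description}
\item[\rm(F1)] $x\le x+xy$, \ $xy\le x+xy$, \ and \ $xy\le xy+xz$.
\item[\rm(F2)] $x(y+z)\le xy+x(z+v)$.
\item[\rm(F3)] $x(y\lp(z+v))\le x(y\lp z)+x(y\lp v)$.
\item[\rm(F4)] $xy+z\le y$ implies $x\lp z\le y$, and $y\le xy+z$ implies $y\le x\lp z$.
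\item[\rm(F5)] $x\le y+u(p\lp q)$ and $x\le y+u(p\lp(a\lp0))$ imply $x\le y+u(p\lp(q+r))$, where $a$ is an event and $r$ is $a$ or $av$.
\end{description}
\end{definition}

\begin{theorem}[Star Expressions]\label{thm:star}
For 1-free star expressions with $0$, $Q\sqsubseteq P$ if and only if $\mathsf{F}$ derives $P\le Q$. Over a finite alphabet, $\mathsf{F}$ is finite.
\end{theorem}
\begin{proof}
In this proof, $=$ and $\le$ refer to $\mathsf{F}$. The equations and (F1)--(F3) are sound by inspection, and (F4) by induction on the length of traces. In (F5) the three right-hand sides have the same initial failures, and the other observations are treated as for (Exit).

For completeness we follow the proof for finite $S$, placing each internal choice under a prefix. Put $a\cX=\sum_{\gamma\in\cX}a[\gamma]$, where $a\,\Skip$ is read as $a$. An expression has exactly one head, a menu, and the equations prove it equal to the sum of the branches of that menu, as in Lemma~\ref{lem:exp}. By (F1), $x\le x+y$ whenever the offer of $y$ is included in that of $x$. In particular, $+$ is a least upper bound for expressions with offer $\{a\}$.

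\emph{One step.} Let $\cY\sqsubseteq\cX$, and let $z$ be the term of a member of $\cY$ other than $\Skip$. Then, for the events $e$ with $\cX/e\neq\emptyset$,
\begin{equation}\label{eq:fstep}
a\bigl(e(\cY/e)+z\bigr)\le a\cY,\qquad a\cX\le a\cY+\textstyle\sum_e a\bigl(e(\cX/e)+z\bigr).
\end{equation}
For the first, start from $az\le a\cY$ and add the summands of $e(\cY/e)$ by (F2); each is a summand of a member of $\cY$. For the second, if $\Skip$ occurs in $\cX$ it occurs in $\cY$. For any other member $x$ of $\cX$, Lemma~\ref{lem:cover} gives a member $y$ of $\cY$ with $x\le y+x$. Start from $ay$ and add the summands of $x$ by (F2). If there is no event $e$, no $z$ is needed.

\emph{Linear systems.} Suppose that $Z_jy=Z_j$ for all $y$, and that
\[
X_i\le Y_i+\textstyle\sum_j c_{ij}(X_j+Z_j),\qquad c_{ij}(Y_j+Z_j)\le Y_i .
\]
We claim that $X_i\le Y_i$. To eliminate $X_m$, let $c=c_{mm}$, or $c=0$ if that coefficient is absent. Adding $Z_m$ to the inequality for $X_m$ and applying (F4) gives
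\[
X_m+Z_m\le c\lp\Bigl((Y_m+Z_m)+\textstyle\sum_{j\neq m}(c_{mj}+Z_m)(X_j+Z_j)\Bigr).
\]
The other half of (F4) gives $c\lp(Y_m+Z_m)\le Y_m+Z_m$. So by (F3), for every $i$ with a coefficient $c_{im}$, including $i=m$,
\[
c_{im}(X_m+Z_m)\le Y_i+\textstyle\sum_{j\neq m}d_{ij}(X_j+Z_j),\qquad d_{ij}=c_{im}\bigl(c\lp(c_{mj}+Z_m)\bigr).
\]
Moreover $d_{ij}(Y_j+Z_j)\le c_{im}(c\lp(Y_m+Z_m))\le Y_i$. Substituting, and merging coefficients by $+$, removes $X_m$ from all right-hand sides and preserves the hypotheses. The claim follows.

\emph{Components.} We derive $a\cP_j\le a\cQ_j$ for all events $a$ and nodes $j$, by the same induction on components. A component without an internal edge is handled by~\eqref{eq:fstep}. Otherwise we have $(*)$, with $\ell=p\lp q$. Fix $i\in C$, let $x$ be $0$ or some $e\lp0$, and let $\cZ$ consist of the initial configurations of the expressions $p_o(p\lp x)0$, for the occurrences $o$ in $\cQ_i\cap L$. Form the family $(\cX_k,\cY_k)$ of pairs $(\cP_j,\cQ_j\cup\cZ/w)$ as in Lemma~\ref{lem:exit}, and let $z_k$ be the term of a member of $\cZ/w$. Then $z_ky=z_k$.

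For each $k$ and each event $e$ labelling an edge from the corresponding node inside $C$, put
\[
X_{k,e}=e(\cX_k/e),\qquad Y_{k,e}=e(\cY_k/e),\qquad Z_{k,e}=z_k .
\]
By~\eqref{eq:fstep} these form a linear system, since the terms for edges leaving $C$ are absorbed using the induction hypothesis. Solving it and using~\eqref{eq:fstep} once more gives $a\cP_i\le a\cQ_i+u(p\lp x)$, where $u=\sum_o a\,p_o$. One application of (F5) for each summand of $qK$ replaces $x$ by $qK$. Since $u(p\lp qK)=u\,\ell K$ is a partial sum of $a\cQ_i$, we obtain $a\cP_i\le a\cQ_i$.

Finally, $P$ and $Q$ have the same offer by Lemma~\ref{lem:cover}. They equal the sums of $a\cP_j$ and of $a\cQ_j$, respectively, over the edges $a$ from the initial node to nodes $j$. Hence $P\le Q$. \qed
\end{proof}
Since $y\sqsubseteq x$ holds exactly when $ax+ay$ and $ay$ are equivalent, $\mathsf{F}$ and its rules for the order can be rewritten as implications between equations.

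\section{Infinite State Spaces}
\label{sec:infinite}

In this section $S$ is infinite. There may now be infinitely many nodes, but the state has room to store the initial state and the trace. One unknown, indexed by this history, then suffices. It plays the role of a reactive invariant~\cite{FYCW}.

Let $Q\sqsubseteq P$, and number occurrences within $P\ic Q$. A menu is a union of at most one set $\Delta(s)$ per occurrence, so there are at most $|S|$ configurations and heads. We identify each auxiliary set of cardinality at most $|S|$ with a subset of $S$, by a fixed injection. Relations that are total on such a subset are extended arbitrarily to updates.

Let $\Lambda$ be the communication $\{(M,a,\gamma)\mid(a,\gamma)\in M\}$. For a subterm $C$ of $P\ic Q$, define two finite nested conditionals. On the configurations with occurrence $o$ in $C$, $\run_C$ is $\upd{(o,t)\mapsto t}\sm C_o$. The program $\exec_C$ is $\Chaos$ on $\bot$, decodes the state on final heads, and is $\Do(\Lambda)\sm\run_C$ on menus. We omit the subscript for $P\ic Q$. The update $\hd_C$ relates $s$ to the members of $\hd(C,s)$, and $\hd$ relates a configuration to its heads.

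\begin{lemma}[Relational Expansion]\label{lem:rexp}
$C=\upd{\hd_C}\sm\exec_C$ for every subterm $C$, and $\run=\upd{\hd}\sm\exec$ on non-initial configurations.
\end{lemma}
\begin{proof}
Let $B$ be an operand of $C$. If $C_o=B_o$, then $\exec_C=\exec_B$ on the heads of $B$. If $C_o=B_o\sm K$, then $\exec_C=\exec_B\sm K$ on the non-final heads of $B$. We now use induction on $C$. The atoms follow from (D1), (C1), (E1), and (E2), internal choice from (D1), and conditionals by cases.

For $C=B\sm K$, let $R$ fix the non-final heads of $B$ and relate a final head $t$ to $\hd(K,t)$. By cases, $\exec_B\sm K=\upd{R}\sm\exec_C$ on the heads of $B$, and $\hd_B\cdot R=\hd_C$.

For $C=p\ec q$, let $x$ be $\exec_C$ without its branch for final heads, so that $x$ is productive. Let $R_1$ relate $s$ to $(h,s)$ for $h\in\hd(p,s)$, and let $R_2$ relate $(h,s)$ to $(h,h')$ for $h'\in\hd(q,s)$. With $\pi_1,\pi_2$ the projections, two applications of (C3) give
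\[
p\ec q=\upd{R_1}\sm(\upd{\pi_1}\sm x\ec\upd{\pi_2}\sm q)=\upd{R_1\cdot R_2}\sm(\upd{\pi_1}\sm x\ec\upd{\pi_2}\sm x).
\]
By cases, (C1), (C2), (E1), and (E3), the last factor equals $\upd{(h,h')\mapsto h\cup h'}\sm x$ on these pairs. For $\mathbf{while}$ and $\lp$, unfold once and use the preceding arguments; the body has no final head.

For $C=B^\star$, let $T$ relate $s$ to the final states in $\hd(B,s)$, and let
\[
E=\upd{\hd_C}\sm\exec_C=\upd{T^*}\sm(\Skip\ic\upd{\hd_B}\sm\exec_C).
\]
By cases on the domain of $T$, $\upd{\mathit{id}\cup T}\le\Skip\ic B$. So $\upd{T^*}\sm C\le C$ by (D1) and star induction. As $\exec_C\le\exec_B\sm C$ on the heads of $B$, we get $E\le C$. Conversely, let $R$ fix the non-final heads of $B$ and relate a final head $t$ to $\hd(C,t)$. Using $E\le C$, we have $\exec_B\sm E\le\upd{R}\sm\exec_C$ on the heads of $B$. Since $\hd_B\cdot R\subseteq\hd_C$, it follows that $B\sm E\ic\Skip\le E$, and so $C\le E$.

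For the last claim, apply the argument for sequential composition to the factors in~\eqref{eq:rem}, from right to left, and conclude by cases on $o$. \qed
\end{proof}

\begin{proof}[of completeness for infinite $S$]
For $\alpha=(s,w)$, let $k_P(\alpha)$ be the set of configurations of $P$ reached from $(\iota,s)$ by $w$, and let $h_P(\alpha)$ be the set of their heads. Define $k_Q$ and $h_Q$ likewise. Every $(s,w)$ with $w$ empty is a \emph{history}. If $\alpha=(s,w)$ is a history, $\bot\notin h_Q(\alpha)$, and $k_P(s,wa)\neq\emptyset$, then $\alpha a=(s,wa)$ is a history. There are at most $|S|$ histories. By Lemma~\ref{lem:cover}, each has $k_Q(\alpha)\neq\emptyset$ and $k_Q(\alpha)\sqsubseteq k_P(\alpha)$.

Put $X=\upd{h_P}\sm\exec$ and $Y=\upd{h_Q}\sm\exec$. By Lemma~\ref{lem:rexp}, $P$ and $Q$ equal $X$ and $Y$ preceded by the assignment of the empty history. So it suffices to derive $X\le Y$ on histories.

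Let $\Theta$ consist of the triples $(\alpha,a,\alpha a)$ with $\alpha a$ a history, and let $b$ be the set of histories with $\Theta(\alpha)\neq\emptyset$. By Lemma~\ref{lem:rexp} and (E2),
\[
\Do(\Theta)\sm X=\Do(\Theta\cdot k_P)\sm\run,\qquad \Do(\Theta)\sm Y=\Do(\Theta\cdot k_Q)\sm\run .
\]
Let $\mu$ relate $\alpha\in b$ to the menus in $h_Q(\alpha)$, of which there is at least one. The program $z=\upd{\mu}\sm\Do(\Lambda)\sm\run$ is productive, and $z\le Y$ on $b$. Since $\Theta\cdot k_Q\subseteq\mu\cdot\Lambda$, law (E5) with $q=\Stop$ gives
\begin{equation}\label{eq:inf1}
\Do(\Theta)\sm Y\ec z\le z\le Y\quad\text{on } b.
\end{equation}
Next we show that
\begin{equation}\label{eq:inf2}
X\le V\ \text{ on histories,}\qquad\text{where } V=\cond{\bigl(Y\ic(\Do(\Theta)\sm X\ec z)\bigr)}{b}{Y}.
\end{equation}
It suffices to prove $\upd{\pi_2}\sm\exec\le\upd{\pi_1}\sm V$ on the pairs $(\alpha,h)$ with $h\in h_P(\alpha)$, and then to prefix the converse of $\pi_1$. We divide these pairs into three sets.
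\begin{itemize}
\item If $\bot\in h_Q(\alpha)$, the right-hand side is $\Chaos$.
\item Otherwise, if $h$ is final or the empty menu, then $h\in h_Q(\alpha)$ by Lemma~\ref{lem:cover}, and the left-hand side is below $\upd{\pi_1}\sm Y$.
\item Otherwise $h$ is a non-empty menu, $\alpha\in b$, and $h\subseteq(\Theta\cdot k_P)(\alpha)$. Choose a menu $n(\alpha,h)\in h_Q(\alpha)$ whose offer is included in that of $h$. Put $\Delta=\pi_2\cdot\Lambda$ and $\Delta'=n\cdot\Lambda$. Then $\Delta$ and $\Delta\cup\Delta'$ have the same offers. By (E1) and (E3)--(E5), on this set,
\begin{align*}
\upd{\pi_2}\sm\exec&=\Do(\Delta)\sm\run\ \le\ \Do(\Delta')\sm\run\ec\Do(\Delta)\sm\run\\
&\le\Do(\Delta')\sm\run\ic\upd{\pi_1}\sm(\Do(\Theta\cdot k_P)\sm\run\ec z)\ \le\ \upd{\pi_1}\sm V .
\end{align*}
\end{itemize}

If $b$ is empty, \eqref{eq:inf2} is the result. Otherwise we turn $z$ into a local miracle. Choose the coding so that the histories are disjoint from the range of an injection $d:S\to S$. Let $K$ be $Y$ on histories and $\upd{d^{-1}}$ on the range of $d$, and put $c=\Do(\Theta)\ec z\sm\upd{d}$. In the notation of \S\ref{sec:linear},
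\[
c\bullet N=\Do(\Theta)\sm\widetilde N\ec z\qquad\text{for every program } N.
\]
On histories, $\widetilde Y=Y$, and $X\le\widetilde X$ by~\eqref{eq:inf2}. So~\eqref{eq:inf1} and~\eqref{eq:inf2} give $c\bullet Y\le Y$ and $X\le Y\ic c\bullet X$ on $b$. Prefixing $X$, $Y$, and $c$ by $\upd{\rho_b}$ leaves $\widetilde X$ and $\widetilde Y$ unchanged and makes these inequalities hold everywhere. Theorem~\ref{thm:linear} yields $X\le Y$ on $b$. On the other histories this holds by~\eqref{eq:inf2}. This completes the proof of Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusion}
\label{sec:concl}

Algebraic laws with a one-unknown uniqueness rule determine failures-divergences refinement of while programs with productive choices and loops. In particular, a refinement between such programs that is proved with miracles, contracts, or auxiliary variables also has a derivation made entirely of programs over the original state space. For infinite state spaces this derivation recodes the state and relies on facts about data, so completeness there is relative, in the spirit of Cook~\cite{Cook}.

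The closest work is the calculus of Foster \emph{et al.}~\cite{FYCW}, later extended to parallel composition~\cite{FYCW2}. The model, the notion of productivity, and the use of weak Kleene algebra are theirs. The effect of miracles on external choice was studied by Woodcock~\cite{Woodcock}. Our laws for choice adapt those for finite CSP~\cite{DeNicola}. Roscoe and Hoare~\cite{Occam} obtain completeness for occam by an infinitary rule of syntactic approximation. Isobe and Roggenbach~\cite{IR} axiomatise the stable-failures model in a language with infinite internal choice. Our elimination of unknowns is Salomaa's~\cite{Salomaa}, the induction rule comes from Kleene algebra~\cite{Kozen}, and storing the trace in \S\ref{sec:infinite} is a use of history variables~\cite{AL}.

For star expressions modulo bisimilarity, Grabmayer and Fokkink~\cite{GF} proved completeness in the 1-free case and Grabmayer~\cite{Grabmayer} in general, by showing that loop structure survives suitable minimisation. Our proof allows the intermediate graph to be unstructured and makes its equations linear. For the binary star without deadlock, Aceto, Fokkink, and Ing\'olfsd\'ottir~\cite{AFI} proved that no semantics between ready simulation and completed traces, including failures, has a finite equational axiomatisation. Theorem~\ref{thm:star} gives a finite implicational one for failures when deadlock is present. Calculi that assume unique solutions for systems of arbitrary size, as in~\cite{vG}, do not face the problem of elimination.

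We have not treated parallel composition, hiding, unproductive branches such as $\Skip\ec a$, or completeness for equations with program variables. We make no claim that the laws are independent. The proofs have not been mechanised; the construction for finite state spaces would be a natural basis for a tactic in Isabelle/UTP.

\end{document}
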